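\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark*}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\begin{center}
{\LARGE Minimaxity versus Efficiency in Exponential Family Regression: Optimal Logistic Regression Is Intractable}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When the natural parameter of an exponential family lies in a fixed box, local entropy determines the minimax rate, and for ellipsoidal constraints this rate is nearly attained in polynomial time. Li, Yi and Neykov, who proved these results, asked whether the dependence on the box can be removed and whether computational lower bounds can be established. We show that both results fail without the box, and we determine by how much.

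Our main theorem concerns well-specified logistic regression with a fixed design and a coefficient vector in the unit ball of $\R^p$. For every design of polynomial size, the maximum likelihood estimator has worst-case squared error within a factor $O(p\log p)$ of the minimax risk. No polynomial-time estimator guarantees a factor $p^{1-\varepsilon}$, unless satisfiability has randomized algorithms with running time $\ell^{O(\log\log\ell)}$. A polynomial statistical--computational gap therefore occurs with a concave, easily evaluated log-likelihood and a Euclidean ball as the parameter set. If factoring is hard, the gap occurs on one explicit sequence of designs, even with unlimited preprocessing. When known offsets are allowed, $\mathrm{NP}\ne\mathrm{RP}$ implies a polynomial gap that survives polynomially many replications of the data.

Unconditionally, for $n$ Bernoulli observations under a convex constraint, the minimax risk can exceed the local entropy bound by a factor of order $n$, and never by more.
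\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem Formulation}

We observe independent variables $Y_1,\dots,Y_n\in\{0,1\}$ with
\begin{equation}\label{eq:model}
\mathbb P(Y_i=y)=\exp\{\theta_iy-A(\theta_i)\},\qquad A(u)=\log(1+e^u),\qquad \theta=X\beta .
\end{equation}
The design $X\in\R^{n\times p}$ is known and has rows $X_i$. The coefficient vector $\beta$ belongs to a compact convex subset $\cB$ of the unit Euclidean ball. Outside Section \ref{sec:theory}, $\cB$ is the whole ball, so the natural parameter $\theta$ ranges over the ellipsoid $K=X\cB$. For a matrix $U$, the minimax risk of estimating $U\beta$ is
\begin{equation}\label{eq:risk}
\c{R}(X,U):=\inf_{\hat\psi}\sup_{\beta\in\cB}\E_\beta\|\hat\psi(Y)-U\beta\|_2^2 .
\end{equation}
We are interested in $U=I$ (the coefficients) and $U=X$ (the natural parameter). The \emph{ratio} of an estimator on $X$ is its worst-case risk over $\cB$ divided by $\cR(X,U)$. Our question is how small a ratio a polynomial-time estimator can guarantee.

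For Gaussian responses the answer is an absolute constant. The singular value decomposition reduces the problem to a sequence model over an ellipsoid, where linear shrinkage is minimax up to a constant \cite{DLM}. For the model \eqref{eq:model} with $K\subset[-M,M]^n$, Li, Yi and Neykov \cite{LYN} estimate $\theta$ in polynomial time with a ratio that is polylogarithmic, up to a factor depending on $M$. That factor involves the ratio of the extreme values of $A''$ on the box, which is exponential in $M$.

One might expect a better analysis, or a better algorithm, to remove this factor. The likelihood is log-concave for every $M$, and the constraint is as simple as possible. We show that, under a standard complexity hypothesis, it cannot be removed.

\subsection{Related Literature}

The description of minimax rates by local entropy goes back to Le Cam and Birg\'e \cite{LeCam,Birge}. Neykov \cite{Neykov23} proved its exact form for convex constraints in the Gaussian sequence model, and gave polynomial-time estimators for certain type-2 bodies in \cite{Neykov25}. The closest work to ours is \cite{LYN}, which carries both results over to exponential families on a box and treats ellipsoid-constrained logistic regression as an example. Its discussion asks for rates free of $M$ and for formal computational lower bounds.

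For linear functionals, two-point bounds are sharp on convex models \cite{DL,JN,PW}, and nearly optimal estimators come from convex programs \cite{JN}. Those results require affine structure in the distribution or in its mean. Here the constraint and the target are affine in the natural parameter. The resulting difficulty is the incidental parameter problem of Neyman and Scott \cite{NS}.

In logistic regression, the bias of the maximum likelihood estimator (MLE) in high dimensions is analyzed in \cite{SC}. The effect of a large signal strength is studied in \cite{HKL} for excess risk, and in \cite{HM,CM} for parameter estimation under Gaussian designs. These works do not give lower bounds against all efficient estimators.

Such lower bounds are usually proved for sparse or low-rank parameters, by reduction from planted clique \cite{BR,BBH} or from lattice problems \cite{GVV}. Zhang, Wainwright and Jordan \cite{ZWJ} use a worst-case hypothesis and a worst-case design, as we do. Their parameter set is nonconvex, and their estimator must return a sparse vector. We place no restriction on the output. To our knowledge, no statistical--computational gap was known for well-specified logistic regression over a Euclidean ball.

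Several ingredients of our proof are borrowed. We use the hardness of approximating the independence number \cite{Hastad,Zuckerman}, gap amplification by graph products \cite{GJ}, and Selman's argument that choosing the satisfiable one of two formulas suffices to solve satisfiability \cite{Selman}. Norm maximization over polytopes, whose hardness is studied in \cite{Brieden}, appears as an intermediate problem. Bias correction by products of independent estimates is familiar from higher-order influence functions \cite{RLTV}, and the fitting of random labels by a large linear model from \cite{Cover}.

\subsection{Our Contributions}

\begin{itemize}
\item We prove that the MLE has ratio $O(n\wedge p\log(3+2nM))$ for every design and every convex constraint. We also show that the largest possible gap between the minimax risk and the local entropy bound has order $n$. (Section \ref{sec:theory})
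\item We prove that no polynomial-time estimator has ratio $p^{1-\varepsilon}$ on all designs of polynomial size, under hypothesis (H) below. The best ratio attainable in polynomial time is thus $p^{1+o(1)}$, and the MLE attains it. Approximating the value of the minimax risk is equally hard. (Section \ref{sec:efficient})
\item We obtain the same gap on a fixed sequence of designs from the hardness of factoring. We also obtain a polynomial gap in sample size from $\mathrm{NP}\neq\mathrm{RP}$. (Section \ref{sec:example})
\end{itemize}

The hard design contains two \emph{channels}, each of which measures one coefficient of $\beta$. Each channel is built from a graph. Nuisance parameters can bias the channel without visibly changing its responses, and the largest such bias is governed by the independence number of the graph. When the channels disagree, a minimax estimator must know which graph has no large independent set.

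\subsection{Organization}

Section \ref{sec:theory} contains the unconditional results. Section \ref{sec:efficient} constructs the hard designs and ends with the main result, Theorem \ref{thm:main}. Section \ref{sec:example} gives two further instances of the construction, and Section \ref{sec:discussion} discusses its scope. Proofs are in Appendix \ref{sec:proofs}.

\subsection{Notations and Definitions}

We write $[m]=\{1,\dots,m\}$, $\sigma=A'$, and call $\theta_i$ the \emph{logit} of $Y_i$. The probability mass function of $Y$ is $P_\beta$. We put $M=\max_i\|X_i\|_2$, so that $K\subset[-M,M]^n$. The Kullback--Leibler divergence is $\KL$, and
\[
d_B(\beta,\beta')=-\log\sum_y\sqrt{P_\beta(y)P_{\beta'}(y)}
\]
is the Bhattacharyya distance. The independence number of a graph $G$ is $\alpha(G)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A rational number has \emph{height} at most $Q$ if it is a ratio of integers of absolute value at most $Q$.

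\begin{definition}[Tame design]
A design is \emph{tame} if $n\le p^{C_0}$ and its entries are rationals of height at most $p^{C_0}$. Here $C_0$ is a sufficiently large absolute constant.
\end{definition}

\begin{definition}[Efficient estimator]
An \emph{efficient estimator} is a randomized algorithm that receives $X$ and $Y$ and returns a vector in time polynomial in the length of its input.
\end{definition}

Our main result uses the following worst-case hypothesis. It is implied by the randomized exponential time hypothesis.
\begin{quote}
\textbf{(H)} No bounded-error randomized algorithm decides the satisfiability of formulas of length $\ell$ in time $\ell^{O(\log\log\ell)}$.
\end{quote}
Table \ref{tab} lists the parameters of the construction.

\begin{table}[ht]
\centering
\caption{Parameters used in Sections \ref{sec:efficient} and \ref{sec:example}}\label{tab}
\begin{tabular}{|c|l|l|}
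\hline
Symbol & Meaning & Introduced in\\ \hline
$\gamma$ & small fixed exponent & Section \ref{sec:prelim}\\
$v=2^D$ & number of vertices of a graph & Section \ref{sec:prelim}\\
$N=v^t$ & number of modules in a channel & Section \ref{sec:prelim}\\
$Q$, $\tau=Q^{-3}$ & size and tolerance of a system of constraints & Definition \ref{def:system}\\
$W$ & scale of the last row of the design & Lemma \ref{lem:embed}\\
$\Delta=N^{-2\gamma}$ & disagreement between the two channels & Section \ref{sec:reduction}\\ \hline
\end{tabular}
\end{table}

\section{Theoretical Results}\label{sec:theory}

In this section $X$, $U$ and $\cB$ are arbitrary, and no complexity hypothesis is used.

\subsection{Lower Bound}

Following \cite{DL}, we measure the difficulty of the hardest two-point subproblem by
\[
\omega:=\sup\big\{\|U(\beta-\beta')\|_2:\ \beta,\beta'\in\cB,\ \KL(P_\beta\|P_{\beta'})\le\tfrac12\big\}.
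\]
Le Cam's argument gives the following standard bound.

\begin{lemma}\label{lem:two}
$\cR(X,U)\ge\omega^2/8$.
\end{lemma}

\subsection{Upper Bound}

Without a box, divergences are not comparable to squared Euclidean distances. Convexity in the natural parameter still gives a one-sided substitute.

\begin{lemma}\label{lem:modulus}
For all $\beta,\beta'\in\cB$, we have $\|U(\beta-\beta')\|_2^2\le\big(64\,d_B(\beta,\beta')+8\big)\omega^2$.
\end{lemma}

Call $\hat\beta\in\cB$ an \emph{approximate MLE} if $\log P_{\hat\beta}(Y)\ge\max_{\beta\in\cB}\log P_\beta(Y)-1$. When $\cB$ is the ball, the ellipsoid method \cite{GLS} finds one in polynomial time.

\begin{theorem}\label{thm:mle}
Every approximate MLE satisfies
\[
\sup_{\beta\in\cB}\E_\beta\|U(\hat\beta-\beta)\|_2^2\le C\big(n\wedge p\log(3+2nM)\big)\,\omega^2 .
\]
In particular, its ratio is $O(p\log p)$ on tame designs.
\end{theorem}

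These three statements are proved in Appendix \ref{pf:mle}.

\subsection{Minimax Rate and Local Entropy}

Let $K\subset\R^n$ be any compact convex set of natural parameters, and let $\cR(K)$ be the minimax squared error for $\theta\in K$. This is \eqref{eq:risk} with $U=X$ a multiple of the identity. The natural version of the critical radius that does not involve $M$ packs a Kullback--Leibler ball in the Euclidean metric.

\begin{definition}[Box-free critical radius]
Let $\delta^*(K)$ be the supremum of all $\delta$ for which there are $m\ge2$ and $\theta,\theta^1,\dots,\theta^m\in K$ such that $\|\theta^j-\theta^k\|_2\ge\delta$ for $j\neq k$, and $\KL(\theta^j\|\theta)\le\log m$ for all $j$.
\end{definition}

The sharp lower bound of \cite{LYN} comes from configurations of this kind. On a box, $\cR(K)$ is therefore at most $\delta^*(K)^2$ times a function of $M$.

\begin{theorem}\label{thm:entropy}
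Every compact convex $K\subset\R^n$ satisfies $\cR(K)\le Cn\,\delta^*(K)^2$. For all large $n$ there is a parallelepiped $K\subset\R^n$ with $\cR(K)\ge cn\,\delta^*(K)^2>0$.
\end{theorem}

The example, given in Appendix \ref{pf:entropy}, is a Neyman--Scott problem. A random logit can have nonzero mean while its response is a fair coin. An average of logits can thus be moved without changing the law of the data. The next section makes the size of this effect hard to compute.

\section{Limits of Efficient Estimators}\label{sec:efficient}

\subsection{Preliminary Properties and Concepts}\label{sec:prelim}

We use the following gap form of the hardness of the independence number.

\begin{theorem}[H{\aa}stad \cite{Hastad}, Zuckerman \cite{Zuckerman}]\label{thm:HZ}
Fix $\gamma>0$ and a language in $\mathrm{NP}$. There is a deterministic polynomial-time map from strings to graphs such that an output $G$ with $v$ vertices has $\alpha(G)\ge v^{1-\gamma}$ if the string is in the language, and $\alpha(G)\le v^\gamma$ otherwise.
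\end{theorem}

From now on $1/\gamma\ge100$ is a fixed integer. We may assume that all strings of length $\ell$ give graphs with $v=2^D$ vertices, where $D\asymp\log\ell$ is a multiple of $1/\gamma$. To arrange this, apply the theorem with $\gamma/2$, and choose $D$ so that every output has at most $v^{\gamma/2}$ vertices. Replace the output by its largest lexicographic power with at most $v$ vertices, and pad it with vertices adjacent to all others. Since $\alpha$ is multiplicative under lexicographic products, the gap is preserved.

Let $t\ge2/\gamma$ be an integer, to be chosen later, and put $N=v^t$. All statements below are for sufficiently large $D$.

A \emph{budget} for a graph $G$ on $[v]$ is a family of numbers $y_w$, indexed by the words $w$ of length at most $t$ over $[v]$, such that for $|w|<t$
\begin{equation}\label{eq:budget}
0\le y_{wi}\le y_w\quad(i\in[v]),\qquad y_{wi}+y_{wj}\le y_w\quad(ij\text{ an edge of }G).
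\end{equation}
The $N$ words of length $t$ are the \emph{leaves}.

\begin{lemma}\label{lem:budget}
If $\alpha(G)\ge v^{1-\gamma}$, there is a $\{0,1\}$-valued budget that equals $1$ on at least $N^{1-\gamma}$ leaves. If $\alpha(G)\le v^\gamma$, every budget with $y_\varnothing\le2$ satisfies $\sum_{|w|=t}y_w^D\le N^{2\gamma}$.
\end{lemma}

\subsection{Embedding Linear Constraints into the Design}

The constraints \eqref{eq:budget} define a polytope, whereas our parameter set is a ball. We show that the design itself can enforce linear constraints, and integrality constraints as well.

\begin{definition}[System]\label{def:system}
A \emph{system of size $Q$} has real variables $z=(z_1,\dots,z_q)$, a nonempty list of affine constraints $f(z)\le0$, and a list of affine \emph{core logits} $h_i(z)$. Some variables are designated as \emph{switches}, and for these the constraints include $0\le z_j\le1$. The numbers of variables, constraints and core logits, and the heights of all coefficients, are at most $Q$.

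A \emph{solution} satisfies all constraints and has its switches in $\{0,1\}$. With $\tau=Q^{-3}$, a \emph{near-solution} satisfies $f(z)\le\tau$ for all constraints and has its switches within $\tau$ of $\{0,1\}$. Its vector of rounded switches is $\xi(z)$. We require $\|z\|_\infty\le Q$ for all near-solutions.
\end{definition}

\begin{definition}[Error of a system]\label{def:error}
Let $\cK\subset[-2,2]$. A system has \emph{error at most $\rho$ over $\cK$} if for every switch vector $\xi$ there are a number $u_\xi\in[0,1]$ and a statistic $T_\xi$ with the following property. If $z$ is a near-solution with $\xi(z)=\xi$, if $\kappa\in\cK$, and if the $Y_i$ are independent with logits $\kappa h_i(z)$, then
\[
\E\big(T_\xi(Y)-\kappa(z_1-u_\xi)\big)^2\le\rho^2 .
\]
\end{definition}

The scale $\kappa$ appears because the model \eqref{eq:model} has no offsets. Constant terms have to be supplied by an unknown coefficient.

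\begin{lemma}\label{lem:embed}
From a system of sufficiently large size $Q$ one can compute, in time $Q^{O(1)}$, a number $W$ and a design $X$ with the following properties. Its columns are indexed by $0,\dots,q$, it has $Q^{O(1)}$ rows, and its entries have height $Q^{O(1)}$.
\begin{enumerate}
\item[(i)] If the system has error at most $\rho$ over $[-2,2]$, then
\[
\cR(X,I)\vee W^{-2}\cR(X,X)\le C(\rho^2+Q^{-2}).
\]
\item[(ii)] For every solution $z$ with $|z_1|\le1$ there is a point $\beta(z)$ of the unit ball at which
\[
\beta_0=\tfrac12,\qquad \beta_1=\tfrac12z_1,\qquad \theta_n=W(\tfrac12z_1-1).
\]
At $\beta(z)$, the first rows have the logits $h_i(z)$, and a fixed set of further rows have logit $\frac12$. Every other row has a logit of absolute value at least $Q-1$, whose sign can be computed from $\xi(z)$ in time $Q^{O(1)}$.
\item[(iii)] Suppose that $\beta_0$ is frozen at $\frac12$, so that column $0$ becomes a known offset, and that $(\beta_1,\dots,\beta_q)$ ranges over the unit ball. Then (i) and (ii) still hold, and (i) requires error at most $\rho$ only over $\{1\}$.
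\end{enumerate}
\end{lemma}

Apart from the rows that measure $\beta_0$, the added rows are saturated at every solution, where they reveal only the switches. If a constraint is violated, some of them leave saturation and reveal all of $\beta$. The proof is in Appendix \ref{pf:embed}.

\subsection{A Measurement with Bias of High Order}

To use Lemma \ref{lem:budget}, we need a measurement whose bias is about $y^D$ when its nuisance parameters have size $y$. At $y=1$, the bias must be large and must leave no trace in the data. Observing the same logit repeatedly would reduce the bias, but would also reveal that the logit is large. The next definition states the two requirements.

\begin{definition}[Module]\label{def:module}
A \emph{module} consists of a value $x$, auxiliary variables $g_i$, homogeneous linear equations among these variables, and a list of logits that are affine in them. Its \emph{range constraints} with budget $y$ are $|x|\le y$ and $|g_i|\le Ry$, where $R\in[1,N]$ is a fixed integer.
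\begin{enumerate}
\item[(M1)] The module is \emph{readable over $\cK$} if there is a statistic $\hat x$ of its responses such that
\[
|\E\hat x-\kappa x|\vee\Var\hat x\le N^\gamma(y^D+N^{-1})
\]
whenever the range constraints hold with $y\in[0,2]$, the equations hold up to $N^{-3}$, and all logits are multiplied by $\kappa\in\cK$.
\item[(M2)] The module is \emph{concealed from $r$ copies} if the following holds for every $|x|\le N^{-\gamma}$. There is a random choice of $(g_i)$, satisfying the equations and the range constraints with $y=1$, under which the law of $r$ conditionally independent copies of the responses is within total variation distance $N^{-3/2}$ of its law at $x=0$, $g=0$.
\end{enumerate}
\end{definition}

We construct such a module recursively. Set
\[
t=\lceil3\gamma^{-1}\log_2D\rceil,\qquad k=72\log_2N,\qquad R=16\log_2N .
\]
An \emph{encoding of depth $0$} of a number $x$ is empty. An \emph{encoding of depth $h\ge1$} of $x$ has new variables $g_1,\dots,g_k$ subject to the equation
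\begin{equation}\label{eq:encode}
x=\frac6k\sum_{j=1}^kg_j .
\end{equation}
For each $j$, it also has one response $Y_j$ with logit $g_j$, and $D$ separate encodings of depth $h-1$ of $g_j$. The \emph{tree module} consists of $N$ separate encodings of depth $D$ of its value $x$.

To read an encoding, expand $g=2\tanh(g/2)+\sum_{l\ge3}c_lg^l$. The first term is the mean of $4Y-2$ when $Y$ has logit $g$, and the powers of $g$ can be estimated from the lower levels. Accordingly, put $T_0=0$ and
\begin{equation}\label{eq:T}
T_h=\frac6k\sum_{j=1}^k\Big(4Y_j-2+\sum_{l=3}^Dc_l\prod_{m=1}^lT_{h-1}^{(j,m)}\Big),
\end{equation}
where $T_{h-1}^{(j,m)}$ is computed from the $m$-th encoding of $g_j$.

\begin{lemma}\label{lem:tree}
The tree module has between $N$ and $N^{1+\gamma}$ auxiliary variables. It is readable over $[-2,2]$ and concealed from one copy.
\end{lemma}

When the logits are small, each level of \eqref{eq:T} gains one order of accuracy. When they may be as large as $R$, the equations \eqref{eq:encode} can be solved with almost any prescribed signs, so the responses can imitate fair coins. The proof is in Appendix \ref{pf:tree}.

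\subsection{Illustration of the Reduction}\label{sec:reduction}

Let $\Psi$ be a formula in conjunctive normal form with at most $N$ variables, at most $N$ clauses, and at most three literals per clause. Its variables include $\xi^b_{ij}$ for $b\in\{0,1\}$ and $1\le i<j\le v$. We read these as the adjacency indicators of two graphs $G_0(\xi)$ and $G_1(\xi)$. Call $\Psi$ \emph{admissible} if every satisfying assignment $\xi$ has
\[
\alpha(G_0(\xi))\wedge\alpha(G_1(\xi))\le v^\gamma .
\]
In the simplest case, $\Psi$ consists of unit clauses that fix one pair of graphs.

Given a module, the system $\mathcal S(\Psi)$ has a target variable $z_1$ and the following parts.
\begin{enumerate}
\item The variables of $\Psi$ are the switches. For each clause, the sum of its literals is at least $1$, where the negation of $\xi$ is $1-\xi$.
\item For each channel $b\in\{0,1\}$ there are variables $y_w^b$ subject to
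\[
y^b_\varnothing\le1,\qquad 0\le y^b_{wi}\le y^b_w,\qquad y^b_{wi}+y^b_{wj}\le y^b_w+1-\xi^b_{ij}\quad(i<j).
\]
\item For each channel $b$ and each leaf $w$ there is a copy of the module, with value $x^b_w$ and budget $y^b_w$. The logits of these $2N$ modules are the core logits.
\item With $\Delta=N^{-2\gamma}$, the channels are tied to the target by
\begin{equation}\label{eq:channel}
z_1=b\Delta+\frac1N\sum_{|w|=t}x^b_w,\qquad b=0,1 .
\end{equation}
\end{enumerate}
Each equation is written as two inequalities. For both modules used in this paper, $\mathcal S(\Psi)$ is a system of size $Q=N^{10}$. Let $X(\Psi)$ be its design from Lemma \ref{lem:embed}. If the module is readable only over $\{1\}$, we use the version with offsets in part (iii).

\subsection{Performance Analysis}

\begin{lemma}\label{lem:reduction}
Suppose that the module is readable and is concealed from $r\le N^2$ copies. Let $X=X(\Psi)$.
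\begin{enumerate}
\item[(a)] If $\Psi$ is admissible, then $\cR(X,I)\vee W^{-2}\cR(X,X)\le CN^{6\gamma-2}$.
\item[(b)] For every satisfying assignment $\xi$ there is a law $\mathbb P^\circ_\xi$ for $r$ copies of $Y$, which can be sampled in time $N^{O(1)}$ given $\Psi$ and $\xi$, with the following property. If $\alpha(G_b(\xi))\ge v^{1-\gamma}$, then some prior on the points $\beta(z)$ with $z_1=(1-b)\Delta$ produces data within total variation distance $o(1)$ of $\mathbb P^\circ_\xi$.
\end{enumerate}
\end{lemma}

The prior in (b) depends on a large independent set, but $\mathbb P^\circ_\xi$ does not. We can therefore generate the data without solving any hard problem. This turns an estimator into the following algorithm.

\begin{quote}
\textbf{Selector.} On input $(\Psi,\xi)$, construct $X(\Psi)$, draw data from $\mathbb P^\circ_\xi$, and run the estimator. Put $\hat z_1=2\hat\beta_1$ if it estimates $\beta$, and $\hat z_1=2(\hat\theta_n/W+1)$ if it estimates $\theta$. Return $1$ if $\hat z_1<\Delta/2$, and $0$ otherwise.
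\end{quote}

\begin{corollary}\label{cor:selector}
Let $\Psi$ be admissible, let $\xi$ satisfy $\Psi$, and let $\alpha(G_b(\xi))\ge v^{1-\gamma}$. If the estimator, given $r$ copies, has worst-case risk at most $N^{2-11\gamma}\cR(X,U)$, then the selector returns $b$ with probability $1-o(1)$.
\end{corollary}

With the tree module, $p$ is close to $N^2$. This gives our main result.

\begin{theorem}\label{thm:main}
Assume \textup{(H)} and fix $\varepsilon\in(0,1)$. Consider logistic regression over the unit ball of $\R^p$, with either $U=I$ or $U=X$.
\begin{enumerate}
\item[(i)] For every efficient estimator $\hat\psi$ there are tame designs with arbitrarily large $p$ on which
\[
\sup_{\|\beta\|_2\le1}\E_\beta\|\hat\psi-U\beta\|_2^2>p^{1-\varepsilon}\,\cR(X,U).
\]
\item[(ii)] No polynomial-time algorithm returns a number in $[\cR(X,U),\,p^{1-\varepsilon}\cR(X,U)]$ for every tame design.
\end{enumerate}
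\end{theorem}

By Theorem \ref{thm:mle}, the exponent in (i) is optimal. The proofs for this subsection are in Appendices \ref{pf:reduction} and \ref{pf:main}.

\section{Example}\label{sec:example}

\subsection{A Fixed Sequence of Designs}

In Theorem \ref{thm:main}, the hard instance is written into the design. One could hope that a single expensive analysis of $X$ would yield a fast estimator for all later data sets. The switches rule this out, because they allow the responses to carry the instance.

\begin{theorem}\label{thm:fixed}
For each $\varepsilon\in(0,1)$ there is a sequence of tame designs $X^{(\ell)}$, computable from $\ell$ in time polynomial in their size, with the following property. Let $U$ be the identity or the design. Suppose that, for all large $\ell$, some randomized circuit of size $p^{O(1)}$ computes an estimator with ratio at most $p^{1-\varepsilon}$ on $X^{(\ell)}$. Then $\ell$-bit integers can be factored by randomized circuits of size $\ell^{O(\log\log\ell)}$.
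\end{theorem}

The circuit may depend on $X^{(\ell)}$ in an arbitrary way. The proof, in Appendix \ref{pf:fixed}, works with any language in $\mathrm{NP}\cap\mathrm{coNP}$ in place of factoring.

\subsection{Rare Events and Replicated Data}

The tree module is concealed from one copy of the data only. A different module gives a gap that persists under replication, and it needs only $\mathrm{NP}\ne\mathrm{RP}$. Here we allow known offsets, so that $\theta=o+X\beta$, with $o$ given to the estimator.

Let $\gamma=1/100$, let $t$ be a large absolute constant, and put $\Lambda=\lfloor7\log N\rfloor$. The \emph{rare-event module} has $R=1$, no equations, and auxiliary variables $g_{ji}$ for $j\in[N^8]$ and $i\in[D]$. For each $j$ and each $J\subset[D]$, it has a response $Y_{jJ}$ with logit
\begin{equation}\label{eq:rare}
-\Lambda+\sum_{i\in J}g_{ji}+x\,\mathbf 1\{J=[D]\}.
\end{equation}

\begin{lemma}\label{lem:rare}
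The rare-event module is readable over $\{1\}$ and concealed from $N^2$ copies.
\end{lemma}

\begin{theorem}\label{thm:rare}
Assume $\mathrm{NP}\ne\mathrm{RP}$, and consider logistic regression with known offsets over the unit ball, with $U=I$ or $U=X$. Give an efficient estimator $\lceil p^{1/5}\rceil$ independent copies of $Y$. Then there are tame designs and offsets, with arbitrarily large $p$, on which its worst-case risk exceeds $p^{1/5}$ times the minimax risk based on a single copy.
\end{theorem}

The exponent $1/5$ is not optimized. Both statements are proved in Appendix \ref{pf:rare}.

\section{Discussion}\label{sec:discussion}

The box in \cite{LYN} is needed for both of its main conclusions. Without it, local entropy can miss the minimax risk by a factor of order $n$. Over an ellipsoid, and under (H), efficient estimators can miss it by a factor $p^{1-\varepsilon}$. Both effects come from the curvature of the link, which lets nuisance parameters create a bias that the data do not show. An estimator has to decide how much of this bias the constraints permit, and that is a nonconvex problem even though maximizing the likelihood is a convex one.

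The computational bounds are conditional, and they concern the worst case over designs. They do not assert that logistic regression is hard for Gaussian or other typical designs. They do show that a general guarantee of near-minimaxity in polynomial time must restrict the design.

\subsection{Future Work}

Our hard designs have $M$ polynomial in $p$. It remains open how the best efficient ratio over ellipsoids grows between bounded and polynomial $M$. We also do not know the optimal exponent under replication, or whether the exponent in Theorem \ref{thm:main} follows from $\mathrm{NP}\neq\mathrm{RP}$ alone. Finally, one would like to know which exponential families have such a gap. The Gaussian family has none, and the rare-event module suggests that the Poisson family has one.

\appendix
\section{Deferred Proofs}\label{sec:proofs}

\subsection{Proofs of Section \ref{sec:theory}}

\subsubsection{Proofs of Lemmas \ref{lem:two} and \ref{lem:modulus} and Theorem \ref{thm:mle}}\label{pf:mle}

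\begin{proof}[Proof of Lemma \ref{lem:two}]
If $\KL(P_\beta\|P_{\beta'})\le\frac12$, Pinsker's inequality gives $\sum_yP_\beta(y)\wedge P_{\beta'}(y)\ge\frac12$. For every $y$, the squared errors of an estimator at $\beta$ and $\beta'$ sum to at least $\frac12\|U(\beta-\beta')\|_2^2$. The average of the two risks is therefore at least $\frac18\|U(\beta-\beta')\|_2^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:modulus}]
Let $\beta_s=(1-s)\beta+s\beta'$ and $F(s)=\sum_iA(\langle X_i,\beta_s\rangle)$. The function $F$ is convex, and
\[
d_B:=d_B(\beta,\beta')=\frac{F(0)+F(1)}2-F(\tfrac12)=\frac12\int_0^1\big(s\wedge(1-s)\big)F''(s)\,ds\ge\frac18\int_{1/4}^{3/4}F''.
\]
Divide $[\frac14,\frac34]$ into $m=1\vee\lceil\sqrt{8d_B}\rceil$ equal intervals. One of them, say $[a,b]$, has $\int_a^bF''\le8d_B/m$. Hence
\[
\KL(P_{\beta_a}\|P_{\beta_b})=F(b)-F(a)-(b-a)F'(a)\le(b-a)\int_a^bF''\le\frac{4d_B}{m^2}\le\frac12 .
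\]
Both points lie in $\cB$, so $\|U(\beta-\beta')\|_2=2m\|U(\beta_a-\beta_b)\|_2\le2(\sqrt{8d_B}+1)\omega$. Squaring gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mle}]
By Lemma \ref{lem:modulus}, it suffices to bound $\E\,d_B(\hat\beta,\beta)$. Keeping only the term $y=Y$ in the definition of $d_B$ gives
\[
d_B(\hat\beta,\beta)\le-\tfrac12\log P_{\hat\beta}(Y)-\tfrac12\log P_\beta(Y)\le-\log P_\beta(Y)+\tfrac12 .
\]
The expectation of the right side is at most $n\log2+\frac12$.

The second bound uses a standard argument for finite classes; see \cite{Zhang}. Let $\mathcal N\subset\cB$ be a $(1+nM)^{-1}$-net of $\cB$ with $|\mathcal N|\le(3+2nM)^p$, and let $\tilde\beta$ be a point of $\mathcal N$ nearest to $\hat\beta$. For each $y$, the map $\beta\mapsto\log P_\beta(y)$ is $nM$-Lipschitz. Thus $d_B(\hat\beta,\beta)\le d_B(\tilde\beta,\beta)+\frac12$ and $P_{\tilde\beta}(Y)\ge e^{-2}P_\beta(Y)$. It follows that
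\[
\E\,e^{d_B(\tilde\beta,\beta)-1}\le\E\sum_{\beta'\in\mathcal N}e^{d_B(\beta',\beta)}\sqrt{P_{\beta'}(Y)/P_\beta(Y)}=|\mathcal N| .
\]
Jensen's inequality gives $\E\,d_B(\hat\beta,\beta)\le\log|\mathcal N|+\frac32$. The statement about the ratio now follows from Lemma \ref{lem:two}.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:entropy}}\label{pf:entropy}

\begin{proof}
Since $\frac12\le\log2$, taking $m=2$ shows that $\omega\le\delta^*(K)$. The first claim follows from Theorem \ref{thm:mle}.

For the second, put $q=n-1$ and
\[
K=\big\{(x,\ q(\bar x-2)):x\in[-1,1]^q\big\},\qquad \bar x=\frac1q\sum_{i=1}^qx_i .
\]
Consider two priors. Under the first, $x=0$. Under the second, the $x_i$ are independent and take the values $1$ and $-\frac12$ with probabilities proportional to $\tanh\frac14$ and $\tanh\frac12$. Then $\E\tanh(x_i/2)=0$, while $a:=\E x_i>0$ because $\tanh\frac12<2\tanh\frac14$.

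Under both priors the first $q$ responses are independent fair coins, and $Y_n=0$ with probability at least $1-e^{-q}$. Under the first prior $\theta_n=-2q$. Under the second, $\theta_n\ge-2q+aq/2$ with probability $1-o(1)$. Any estimator therefore has $|\hat\theta_n-\theta_n|\ge aq/4$ with probability at least $\frac12-o(1)$ under one of the priors. Hence $\cR(K)\ge cq^2$.

Now take a configuration as in the definition of $\delta^*(K)$, with $\delta^2\ge8q$. Since $A''>2/11$ on $[-1,1]$, the divergence bound gives $\|x^j-x\|_2^2\le11\log m$. So the last coordinates $\theta_n^j$ lie in an interval of length $2\sqrt{11q\log m}$. The first $q$ coordinates contribute at most $4q\le\delta^2/2$ to any squared distance, so the $\theta^j_n$ are $\delta/\sqrt2$-separated. Therefore
\[
\delta^2\le\frac{88\,q\log m}{(m-1)^2}\le88\,q .
\]
Thus $0<\delta^*(K)^2\le88q$, and the claim follows.
\end{proof}

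\subsection{Proofs of Section \ref{sec:efficient}}

\subsubsection{Proof of Lemma \ref{lem:budget}}

\begin{proof}
For an independent set $S$, put $y_w=1$ if all letters of $w$ lie in $S$, and $y_w=0$ otherwise. This is a budget that equals $1$ on $|S|^t$ leaves.

For any budget and any $|w|<t$, the set $\{i:y_{wi}>y_w/2\}$ is independent. Hence
\[
\sum_iy_{wi}^D\le\big(\alpha(G)+v2^{-D}\big)y_w^D=(\alpha(G)+1)\,y_w^D .
\]
If $\alpha(G)\le v^\gamma$ and $y_\varnothing\le2$, iteration gives $\sum_{|w|=t}y_w^D\le2^{D+t}N^\gamma$. Finally, $2^{D+t}\le2^{\gamma tD}=N^\gamma$, since $\gamma t\ge2$ and $\gamma D\ge2$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:embed}}\label{pf:embed}

\begin{proof}
\emph{Construction.} For $\beta\in\R^{q+1}$, put
\[
\kappa=2\beta_0,\qquad\zeta_1=2\beta_1,\qquad\zeta_j=2Q^3\beta_j\quad(j\ge2).
\]
For an affine function $f(z)=f_0+\sum_jf_jz_j$, let $\tilde f$ be the vector defined by $\langle\tilde f,\beta\rangle=f_0\kappa+\sum_jf_j\zeta_j$. If $\kappa\ne0$, this equals $\kappa f(\zeta/\kappa)$.

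A \emph{guard} is a pair of affine functions. Each constraint $f\le0$ has the guard $(\tau-f,\,1)$, and each switch $z_j$ has the guard $(z_j-\tau,\,z_j-1+\tau)$. At a solution, the two members of a guard have the same sign and absolute value at least $\tau$, and this sign is determined by the switches. Conversely, if the two members of every guard have the same nonzero sign at $z$, then $z$ is a near-solution.

The \emph{probes} of a guard $(f,f')$ are the vectors
\[
Q^4\big((1-s)\tilde f+s\tilde f'\big),\qquad s=0,\ Q^{-10},\ 2Q^{-10},\ \dots,\ 1 .
\]
Since $\|\tilde f-\tilde f'\|_2\le Q^6$, consecutive probes are at distance at most $1$.

Let $e_0,\dots,e_q$ be the standard basis. The design has the following rows.
\begin{enumerate}
\item One copy of each $\tilde h_i$.
\item $Q^5$ copies of $e_0$, of each probe $a$, and of each vector $a+e_j$ with $a$ a probe and $0\le j\le q$.
\item A last row $W(e_1-2e_0)$. Here $W\ge2Q$ is a fixed power of $Q$ that exceeds the Frobenius norm of the other rows.
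\end{enumerate}
The bounds on the size, the heights and the running time are immediate. Also $\|Xu\|_2\le3W\|u\|_2$ for all $u$, so $\cR(X,X)\le9W^2\cR(X,I)$.

\emph{Proof of (ii).} Define $\beta(z)$ by $\kappa=1$ and $\zeta=z$. Then $\|\beta(z)\|_2^2\le\frac12+Q^{-3}\le1$. The rows $\tilde h_i$, $e_0$ and $W(e_1-2e_0)$ have the stated logits, and the last of these is at most $-W/2\le-Q$. Every probe $a$ satisfies $|\langle a,\beta(z)\rangle|\ge Q^4\tau=Q$ and has the sign of its guard. Adding $e_j$ changes the logit by at most $1$.

\emph{Proof of (i).} Fix $\beta$ in the unit ball. Let $E$ be the event that, for every replicated row, the observed frequency of ones is within $Q^{-2}$ of its mean. By Hoeffding's inequality, $\mathbb P(E^c)\le Q^{O(1)}e^{-2Q}\le Q^{-2}$. On $E$, applying $\sigma^{-1}$ to the frequency estimates any logit in $[-3,3]$ within $CQ^{-2}$. The rows $e_0$ give such an estimate $\hat\beta_0$ of $\beta_0$. Call a probe \emph{active} if its frequency lies in $[\frac15,\frac45]$. We define the estimator in two cases and analyze it on $E$.

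\emph{Case 1: some probe $a$ is active.} Then $|\langle a,\beta\rangle|\le2$, and $|\langle a+e_j,\beta\rangle|\le3$ for all $j$. Estimate $\beta_j$ by the difference of these two estimated logits. The total squared error is at most $C(q+1)Q^{-4}\le CQ^{-3}$.

\emph{Case 2: no probe is active.} Since $\sigma([-1,1])\subset(0.26,0.74)$, every probe has a logit of absolute value greater than $1$, and its frequency shows the sign correctly. The logits of consecutive probes differ by at most $\|\beta\|_2\le2$, so they have the same sign. It follows that $\langle\tilde f,\beta\rangle$ and $\langle\tilde f',\beta\rangle$ have the same nonzero sign for every guard $(f,f')$.

In particular $\kappa\neq0$, and $z=\zeta/\kappa$ is a near-solution. The observed signs of $\kappa$ and of $\kappa(z_j-\tau)$ determine $\xi=\xi(z)$. We return
\[
\hat\beta=\big(\hat\beta_0,\ \tfrac12T_\xi+u_\xi\hat\beta_0,\ 0,\dots,0\big),
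\]
where $T_\xi$ is computed from the responses to the rows $\tilde h_i$. Their logits are $\kappa h_i(z)$, with $|\kappa|\le2$. We have $\beta_1=\frac12\kappa(z_1-u_\xi)+u_\xi\beta_0$ and $\sum_{j\ge2}\beta_j^2\le Q^{-3}$. Therefore
\[
\|\hat\beta-\beta\|_2^2\le\big(T_\xi-\kappa(z_1-u_\xi)\big)^2+CQ^{-3}.
\]
Here $\kappa$, $z$ and $\xi(z)$ are functions of $\beta$ alone. Hence, if Case 2 can occur on $E$ at all, Definition \ref{def:error} bounds the unconditional expectation of the first term by $\rho^2$.

Return $0$ whenever these rules are undefined, and project the output onto the unit ball. The projection does not increase the error, and it bounds the squared error by $4$ on $E^c$. This proves (i).

\emph{Proof of (iii).} If $\beta_0=\frac12$ and the other coordinates lie in the unit ball, then $\kappa=1$, $\|\beta\|_2\le2$ and $|\beta_j|\le1$ for all $j$. The argument above used only these bounds and the error of the system at the true $\kappa$. It applies with the final projection taken in the last $q$ coordinates.
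\end{proof}

\subsubsection{Proof of Lemma \ref{lem:tree}}\label{pf:tree}

\begin{proof}
Recall that $\log_2N=tD$ and $2^{\gamma t}\ge D^3$, so $N^\gamma\ge D^{3D}$. An encoding of depth $D$ has at most $(2kD)^D=(144tD^2)^D\le N^\gamma$ variables. This gives the size bound.

\emph{One encoding.} The absolute values of the Taylor coefficients of $\tanh$ are the Taylor coefficients of $\tan$. Hence
\[
\sum_l|c_l|=2\tan\tfrac12-1<0.1,\qquad\sum_ll|c_l|=\tan^2\tfrac12<0.3 .
\]
Suppose that the encoded value $x$ and all logits have absolute value at most $s\le1/20$, and that every equation \eqref{eq:encode} holds up to $s^{D+1}/25$. We claim that for $0\le h\le D$,
\begin{equation}\label{eq:induct}
|\E T_h-x|\le s^{h+1},\qquad\E T_h^2\le1 .
\end{equation}
This is clear for $h=0$. For $h\ge1$, let $V_j$ be the $j$-th summand in \eqref{eq:T}. The variables $T^{(j,m)}_{h-1}$ are independent. By induction, their means are within $s^h$ of $g_j$, and so are at most $2s$ in absolute value. Therefore
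\[
|\E V_j-g_j|\le\sum_{l=3}^Dl|c_l|(2s)^{l-1}s^h+\sum_{l>D}|c_l|s^l\le1.2\,s^{h+2}+0.1\,s^{D+1}.
\]
Summing over $j$ and adding the error in \eqref{eq:encode} gives
\[
|\E T_h-x|\le(7.2s+0.6+0.04)\,s^{h+1}\le s^{h+1}.
\]
Each product in \eqref{eq:T} has second moment at most $1$, so $\E V_j^2\le2.1^2$. The $V_j$ are independent, and $k\ge200$. Hence $\E T_h^2\le(2s)^2+36\cdot2.1^2/k\le1$, which proves \eqref{eq:induct}.

\emph{Readability.} Let $\bar T$ be the average of $T_D$ over the $N$ encodings, and let $\hat x$ be $\bar T$ truncated to $[-1,1]$. Put $s=2Ry\vee N^{-1/D}$. After multiplication by $\kappa$, the value and all logits are at most $s$ in absolute value. The equations hold up to $2N^{-3}\le s^{D+1}/25$.

Suppose $s\le1/20$. Then \eqref{eq:induct} gives $|\E\bar T-\kappa x|\le s^D$, $|\E\bar T|\le0.1$ and $\Var\bar T\le1/N$. Truncation does not increase the variance. It changes the mean by at most
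\[
\E\big(|\bar T-\E\bar T|-\tfrac12\big)_+\le\Var\bar T\le1/N .
\]
If instead $s>1/20$, we use $|\hat x-\kappa x|\le5$ and $\Var\hat x\le1$. In both cases,
\[
|\E\hat x-\kappa x|\vee\Var\hat x\le5(20s)^D+N^{-1}\le6(40R)^D(y^D+N^{-1}).
\]
Since $R=16tD$, we have $6(40R)^D\le D^{3D}\le N^\gamma$. This proves (M1).

\emph{Concealment.} Call a pattern of $k$ signs \emph{balanced} if each sign occurs at least $k/3$ times. Fix a balanced pattern, and let the $g_j$ have these signs with $R/4\le|g_j|\le R$. The possible values of $\frac6k\sum_jg_j$ form an interval. Its right endpoint is at least $6(\frac13R-\frac23\cdot\frac R4)=R$, and likewise its left endpoint is at most $-R$. So \eqref{eq:encode} can be solved with these signs and magnitudes for every $|x|\le R$.

Draw an independent fair sign for each auxiliary variable. By Hoeffding's inequality, a group of $k$ siblings is unbalanced with probability at most $2e^{-k/18}\le2N^{-4}$. In each unbalanced group, use a fixed balanced pattern instead. Now solve the equations from the top down, keeping all magnitudes in $[R/4,R]$. The result satisfies the equations and the range constraints with $y=1$.

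A response disagrees with the sign of its logit with probability at most $e^{-R/4}\le N^{-4}$. The responses therefore agree with the original fair signs except with probability at most $3N^{1+\gamma}N^{-4}\le N^{-3/2}$. At $x=0$, $g=0$, the responses are independent fair coins. This proves (M2) with $r=1$.
\end{proof}

\subsubsection{Proofs of Lemma \ref{lem:reduction} and Corollary \ref{cor:selector}}\label{pf:reduction}

\begin{proof}[Proof of Lemma \ref{lem:reduction}]
Let $z$ be a near-solution of $\mathcal S(\Psi)$, and let $\xi=\xi(z)$. Every clause has a literal of value at least $(1-\tau)/3>\tau$, so $\xi$ satisfies $\Psi$. For each $b$, the numbers $y^b_w$ satisfy \eqref{eq:budget} for $G_b(\xi)$ up to $2\tau$. Put
\[
\bar y^b_w=y^b_w+2\tau\,3^{t-|w|}.
\]
Since $1+2\cdot3^{m-1}\le3^m$ for $m\ge1$, these numbers satisfy \eqref{eq:budget} exactly. Moreover $\bar y^b_\varnothing\le2$, because $3^t\le N$ and $\tau=N^{-30}$. The range constraints of each module hold with budget $\bar y^b_w\in[0,2]$, and its equations hold up to $\tau$. In particular $\|z\|_\infty\le Q$, as Definition \ref{def:system} requires.

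(a) Choose $b=b(\xi)$ with $\alpha(G_b(\xi))\le v^\gamma$. Put $u_\xi=b\Delta$ and $T_\xi=N^{-1}\sum_w\hat x^b_w$, where the summands are the independent statistics from (M1). By \eqref{eq:channel} and Lemma \ref{lem:budget},
\begin{align*}
|\E T_\xi-\kappa(z_1-u_\xi)|&\le2\tau+N^{\gamma-1}\sum_{|w|=t}\big((\bar y^b_w)^D+N^{-1}\big)\le3N^{3\gamma-1},\\
\Var T_\xi&\le N^{\gamma-2}\sum_{|w|=t}\big((\bar y^b_w)^D+N^{-1}\big)\le2N^{3\gamma-2}.
\end{align*}
So the system has error $\rho$ with $\rho^2\le11N^{6\gamma-2}$. Lemma \ref{lem:embed} gives the claim.

(b) Define $\mathbb P^\circ_\xi$ by generating each of the $r$ copies independently, as follows. Draw the core responses with all module variables set to zero. Draw the responses to the rows of logit $\frac12$ with that logit. Set each remaining response to $1$ or $0$ according to the sign in Lemma \ref{lem:embed}(ii). The success probabilities are rounded to $Q$ binary digits, which has a negligible effect.

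Suppose $\alpha(G_b(\xi))\ge v^{1-\gamma}$. We construct a random solution with switches $\xi$ and $z_1=(1-b)\Delta$. In channel $1-b$, set all variables to zero. In channel $b$, take the $\{0,1\}$-valued budget of Lemma \ref{lem:budget}, and let $L\ge N^{1-\gamma}$ be the number of leaves where it equals $1$. At the other leaves, set the module variables to zero. At these $L$ leaves, put
\[
x^b_w=(1-2b)\Delta N/L .
\]
Then $|x_w^b|\le N^{-\gamma}$, and we draw the auxiliary variables from (M2), independently across leaves. All constraints hold, including both equations \eqref{eq:channel}.

The law of the core responses is within total variation distance $N\cdot N^{-3/2}$ of their law with all module variables zero. The probability that any saturated response disagrees with its sign is at most $rne^{-(Q-1)}=o(1)$. This proves (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:selector}]
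Use the prior of Lemma \ref{lem:reduction}(b). By Lemma \ref{lem:embed}(ii), Lemma \ref{lem:reduction}(a) and the assumed risk bound,
\[
\E\big(\hat z_1-(1-b)\Delta\big)^2\le CN^{2-11\gamma}N^{6\gamma-2}=CN^{-\gamma}\Delta^2 .
\]
So $|\hat z_1-(1-b)\Delta|<\Delta/2$ with probability $1-o(1)$. This probability changes by $o(1)$ when the data are drawn from $\mathbb P^\circ_\xi$ instead.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

\begin{proof}
Take $\gamma\le\varepsilon/7$ and use the tree module. Then $N^2\le p\le N^{2+2\gamma}$. The designs $X(\Psi)$ are therefore tame, and
\begin{equation}\label{eq:exponent}
p^{1-\varepsilon}\le N^{2+2\gamma-2\varepsilon}\le N^{2-11\gamma}.
\end{equation}
For inputs of length $\ell$ we have $v=\ell^{O(1)}$ and $t=O(\log\log\ell)$, so $N=\ell^{O(\log\log\ell)}$.

(i) Suppose that an efficient estimator has ratio at most $p^{1-\varepsilon}$ on all tame designs with large $p$. Given a formula $\phi$, let $\phi_0$ and $\phi_1$ be obtained by fixing its first free variable, padded to a common length $\ell$. Let $G_0$ and $G_1$ be their graphs from Theorem \ref{thm:HZ}. Let $\Psi$ consist of the unit clauses that fix these two graphs, and let $\xi$ be its unique satisfying assignment.

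If exactly one formula $\phi_b$ is satisfiable, then $\Psi$ is admissible and $\alpha(G_b)\ge v^{1-\gamma}$. By \eqref{eq:exponent} and Corollary \ref{cor:selector}, the majority of $O(\log\ell)$ runs of the selector equals $b$ with probability at least $1-\ell^{-2}$. If both formulas are satisfiable, either answer preserves satisfiability.

Fix the variable according to the answer, and repeat until all variables are fixed. Accept if the resulting assignment satisfies $\phi$. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with probability at least $1-1/\ell$. The running time is $\ell^{O(\log\log\ell)}$, contrary to (H).

(ii) Let $G_0$ be the graph of $\phi$, let $G_1$ have no edges, and let $\Psi$ fix this pair. Write $\cR$ for $\cR(X,I)$ or for $W^{-2}\cR(X,X)$.

If $\phi$ is unsatisfiable, then $\Psi$ is admissible and $\cR\le CN^{6\gamma-2}$. If $\phi$ is satisfiable, Lemma \ref{lem:reduction}(b) gives two priors, with $z_1=0$ and $z_1=\Delta$, whose data laws are within $o(1)$ of each other. The two-point argument of Lemma \ref{lem:two}, applied to these two laws, gives $\cR\ge c\Delta^2=cN^{-4\gamma}$.

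The two bounds differ by a factor of at least $cN^{2-10\gamma}$. By \eqref{eq:exponent}, an approximation within $p^{1-\varepsilon}$ would separate the cases, again contrary to (H).
\end{proof}

\subsection{Proofs of Section \ref{sec:example}}

\subsubsection{Proof of Theorem \ref{thm:fixed}}\label{pf:fixed}

\begin{proof}
Let $\mathcal L$ be the set of pairs $(m,m')$ such that $m$ has a prime factor at most $m'$. The factorization of $m$ certifies either answer, so both $\mathcal L$ and its complement are in $\mathrm{NP}$. Take $\gamma\le\varepsilon/7$. Theorem \ref{thm:HZ} gives polynomial-time maps $a\mapsto G_1(a)$ for $\mathcal L$ and $a\mapsto G_0(a)$ for its complement, with a common number $v$ of vertices for all $a\in\{0,1\}^\ell$. For every $a$, one graph has independence number at least $v^{1-\gamma}$ and the other at most $v^\gamma$.

Take a polynomial-size circuit that computes both graphs from $a$. Let $\Psi_\ell$ have one variable for each input and each gate, with clauses stating that every gate is evaluated correctly. Its satisfying assignments are exactly the evaluations $\xi(a)$, so it is admissible. Its size is at most $N$ for large $\ell$, because $t\to\infty$. Put $X^{(\ell)}=X(\Psi_\ell)$, using the tree module.

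On input $a$, compute $\xi(a)$ and run the selector with the given circuit as the estimator. By \eqref{eq:exponent} and Corollary \ref{cor:selector}, it returns $\mathbf 1\{a\in\mathcal L\}$ with probability $1-o(1)$. This is a randomized circuit of size $N^{O(1)}=\ell^{O(\log\log\ell)}$ for $\mathcal L$. Majority voting and binary search on $m'$ give circuits of the same order of size for factoring.
\end{proof}

\subsubsection{Proofs of Lemma \ref{lem:rare} and Theorem \ref{thm:rare}}\label{pf:rare}

\begin{proof}[Proof of Lemma \ref{lem:rare}]
Put $\lambda=e^{-\Lambda}\in[N^{-7},eN^{-7}]$. The constants $C$ below do not depend on $t$. We choose $t$ at the end so that $C^D\le2^{\gamma tD}=N^\gamma$.

\emph{Readability.} Suppose that $|x|\le y$ and $|g_{ji}|\le y$, where $y\le2$. Define
\[
m_J=N^{-8}\sum_j\prod_{i\in J}e^{g_{ji}},\qquad\hat m_J=\lambda^{-1}N^{-8}\sum_jY_{jJ},\qquad\hat m=\sum_{J\neq[D]}(-1)^{D-|J|+1}\hat m_J .
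\]
Since $|\sigma(u)-e^u|\le e^{2u}$, the mean of $\hat m_J$ is within $C^D\lambda$ of $m_J$ for $J\ne[D]$. The mean of $\hat m_{[D]}$ is within $C^D\lambda$ of $e^xm_{[D]}$. All variances are at most $C^D/(\lambda N^8)\le C^D/N$. By inclusion--exclusion,
\[
\Big|\sum_{J\subset[D]}(-1)^{D-|J|}m_J\Big|=\Big|N^{-8}\sum_j\prod_{i=1}^D(e^{g_{ji}}-1)\Big|\le(Cy)^D .
\]
Hence $|\E\hat m-m_{[D]}|\le C^D(y^D+\lambda)$ and $\Var\hat m\le C^D/N$.

Let $\varphi$ equal the logarithm on $[e^{-2D-2},\infty)$, continued to the left by its tangent line. Both $\varphi$ and $\varphi'$ are $C^D$-Lipschitz. So every random variable $Z$ of finite variance satisfies
\[
|\E\varphi(Z)-\varphi(\E Z)|\vee\Var\varphi(Z)\le C^D\Var Z .
\]
Both $m_{[D]}$ and $e^xm_{[D]}$ are at least $e^{-2D-2}$, so $\varphi(e^xm_{[D]})-\varphi(m_{[D]})=x$. Therefore $\hat x=\varphi(\hat m_{[D]})-\varphi(\hat m)$ has bias and variance at most $C^D(y^D+N^{-1})$. This proves (M1).

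\emph{Concealment.} Let $|x|\le N^{-\gamma}\le2^{-D-1}$, and put $\eta=2^D(e^{-x}-1)\in[-1,1]$. Independently for each $j$, draw $s\in\{-1,1\}^D$ with probability $2^{-D}(1+\eta\prod_is_i)$, and set $g_{ji}=\log(1+s_i/2)\in[-1,1]$. Then
\[
\E\prod_{i\in J}e^{g_{ji}}=1\quad(J\neq[D]),\qquad\E\prod_{i=1}^De^{g_{ji}}=1+2^{-D}\eta=e^{-x}.
\]
Thus every logit $\theta$ in \eqref{eq:rare} satisfies $\E e^\theta=\lambda$, exactly as at $x=0$, $g=0$. Also $e^\theta\le C^D\lambda$.

Fix $j$, and consider its $r2^D$ responses in $r\le N^2$ copies. Given their logits $\theta_a$, the probability that response $a$ is the only success is $e^{\theta_a}\prod_{a'}(1-\sigma(\theta_{a'}))$. Its expectation is within $C^Dr\lambda^2$ of $\lambda$. The probability of two or more successes is at most $C^Dr^2\lambda^2$. The same bounds hold at $x=0$, $g=0$, so the two laws are within total variation distance $C^Dr^2\lambda^2$. Summing over $j$ gives at most $C^DN^{8+4-14}\le N^{-3/2}$. This proves (M2).
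\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rare}]
Use the rare-event module and Lemma \ref{lem:embed}(iii). Then $N^9\le p\le N^{9+\gamma}$. Since $\gamma=1/100$, we have
\[
\lceil p^{1/5}\rceil\le N^2,\qquad p^{1/5}\le N^{2-11\gamma}.
\]
If the theorem failed, Corollary \ref{cor:selector} would apply with $r=\lceil p^{1/5}\rceil$. Since $t$ is a constant, $N=\ell^{O(1)}$. The algorithm in the proof of Theorem \ref{thm:main}(i) would then decide satisfiability in polynomial time with one-sided error, which gives $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\end{document}
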